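\documentclass[12pt]{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\def\E{{\rm E}}
\def\d{{\rm d}}
\def\hop{\smallskip\noindent}

\begin{document}

\title{A Short Proof of Bayesian Inconsistency in Bivariate Survival Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under bivariate censoring a Dirichlet process prior can have an
inconsistent posterior. We give a short proof, for Pruitt's example,
in which this posterior is never computed. The Bayesian model is
reweighted by a function of the data so that the data acquire their
true distribution, and what is left is a law of large numbers. This
gives the limit $1/6$ of Ghosh, Hjort, Messan and Ramamoorthi, and
also the almost sure limit of the whole posterior. It covers true
distributions with the same support as the prior guess.
\end{abstract}

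\maketitle

\section{Introduction}

\noindent
Life-times often come in pairs, as in studies of twins or of paired
organs. When just one member of a pair is censored, the pair is known
to lie on a half-line, and with continuous data no complete
observation falls on that line. This is why nonparametric maximum
likelihood fails in the plane. Ertefaie, Li and van der Laan (2026)
review the problem and its remedies.

Pruitt (1988) found that the Dirichlet process prior fails as well.
In his example the Bayes estimate converges to a mixture of the true
distribution and the prior guess, with weights $1/3$ and $2/3$. We
know his preprint only through Ghosh, Hjort, Messan and Ramamoorthi
(2006), henceforth GHMR, who report that this limit requires delicate
calculations. They offer an easier argument for their main asymptotic
result, namely that the estimated probability of a certain null set
tends to $1/6$, so that the posterior is inconsistent. They write the
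posterior as a mixture of Dirichlet processes, take the underlying
pairs to be distinct, and evaluate conditional distributions along
lines for each censoring pattern. The second of these steps leaves a
gap, as we shall see.

The proof below dispenses with all three steps. It rests on one change
of measure, treats all sets at once, and recovers Pruitt's mixture
with no further work. The example and its limit are Pruitt's, and like
GHMR we use conjugacy given the uncensored sample. It is a standard
fact that reweighting by a function of the data leaves a posterior
unchanged; for the general strategy of comparing the true law of the
data with a prior predictive law, see Kleijn (2016). The absence of
ties in the data, which drives our argument, also drives the
uncensored examples of Ferguson, Phadia and Tiwari (1992) and Linero
(2026), which concern other priors.

Section 2 contains the theorem and its complete proof. The other two
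sections are complements. Section 3 explains the gap just mentioned.
Section 4 treats the consistency of the discrete time Beta process
estimator, which GHMR anticipate but do not prove.

\section{Pruitt's example}

\noindent
Let $\alpha$ be the uniform distribution on $[1,3]^2$. In the Bayesian
model $P$ is a Dirichlet process with parameter $M\alpha$, where
$M>0$, and given $P$ the pairs $T_i=(X_i,Y_i)$ are i.i.d.~from $P$.
We write $Q$ for this joint law and $\E$ for its expectation. In truth
the $T_i$ are i.i.d.~from $P_0$, and we then write $\E_0$.

The censoring pairs $C_i$ are i.i.d., independent of everything else,
and equal to $(1,3)$, $(3,1)$ or $(4,4)$ with probability $1/3$ each.
For each coordinate one observes the smaller of the life-time and the
censoring time, and whether censoring occurred. All life-times below
lie in $(1,3]$ almost surely. So an observation reveals $C_i$ along
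with, respectively, $Y_i$ alone, $X_i$ alone, or both. Let $D_n$
denote the first $n$ observations.

\begin{thm}
Let $P_0$ have uniform marginals on $[1,3]$ and a density $f$ with
respect to $\alpha$, and put $P_\infty=\frac13P_0+\frac23\alpha$.
Then for every Borel set $B$,
\[
\E\bigl\{\,|P(B)-P_\infty(B)|\bigm| D_n\bigr\}\to0
\quad\text{almost surely under }P_0 .
\]
\end{thm}

We need two basic properties of the Dirichlet process, neither of
which involves censoring. Put $V_n=n^{-1}\sum_{i=1}^n I\{T_i\in B\}$.

(a) Given $T_1,\ldots,T_n$, the process $P$ is Dirichlet with
parameter $M\alpha+\sum_i\delta_{T_i}$ (Ferguson, 1973). Thus $P(B)$
has conditional mean $\{M\alpha(B)+nV_n\}/(M+n)$ and conditional
variance at most $1/n$, so that
\begin{equation}\label{conj}
\E\bigl\{\,|P(B)-V_n|\bigm| T_1,\ldots,T_n\bigr\}\le M/n+n^{-1/2}.
\end{equation}

(b) Under $Q$, the point $T_{i+1}$ is a fresh draw from $\alpha$ with
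probability $M/(M+i)$, and otherwise a copy of a uniformly chosen
predecessor (Blackwell and MacQueen, 1973). Let $\pi$ be the partition
of $\{1,\ldots,n\}$ into blocks of equal $T_i$. Since $\alpha$ has no
atoms, $\pi$ depends only on the copying decisions. Hence, given
$\pi$, the blocks carry independent points from $\alpha$.

\hop
Proof of the theorem:
We condition throughout on the censoring sequence, so that $D_n$ is
just the list of visible coordinates. Let $K$ be the set of fully
observed indices $i\le n$. We may assume that $p_n=|K|/n\to1/3$.

Let $N$ be the event that the entries of $D_n$ are all different. By
(b), it occurs, up to a $Q$-null set, exactly when no block of $\pi$
shows the same coordinate twice. This means that each block is either
a singleton, or a pair in which one member shows only $X$ and the
other only $Y$. In particular $Q(N)>0$, and on $N$ the indices in $K$
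are singletons. Define
\[
\d Q^*=w\,\d Q,\qquad w=\frac{I_N}{Q(N)}\prod_{i\in K}f(T_i).
\]
Then $Q^*$ is a probability measure under which $\pi$ has law
$Q(\pi\in\cdot\mid N)$ and, given $\pi$, the blocks carry independent
points: from $P_0$ for the singletons in $K$, and from $\alpha$ for
all other blocks.

The two coordinates of a point from $\alpha$ are independent and
uniform. So under $Q^*$, whatever $\pi$ is, the $n$ observations are
independent, the complete ones have law $P_0$, and each of the others
shows one uniform coordinate. As $P_0$ has uniform marginals,
{\it this is the true law of $D_n$}. Since $w$ is a function of $D_n$,
every bounded random variable $U$ therefore satisfies
\begin{equation}\label{key}
\E_0\,\E(U\mid D_n)=\E\{w\,\E(U\mid D_n)\}=\E(wU)=\E^*U .
\end{equation}

Let $m_n=p_nP_0(B)+(1-p_n)\alpha(B)$, which tends to $P_\infty(B)$.
Under $Q^*$ and given $\pi$, the variable $n(V_n-m_n)$ is a sum of at
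most $n$ independent centred terms, one per block, each bounded by 2
in absolute value. Its fourth moment is thus at most $3n^2\cdot2^4$.
Applying (\ref{key}) for each $n$ gives
\[
\E_0\sum_{n\ge1}\E\{(V_n-m_n)^4\mid D_n\}
\le\sum_{n\ge1}\frac{48}{n^2}<\infty .
\]
The terms on the left therefore tend to zero almost surely under
$P_0$, and by Jensen's inequality so does $\E\{|V_n-m_n|\mid D_n\}$.
Together with (\ref{conj}) this proves the theorem. \qed

\smallskip
Pruitt takes $P_0$ uniform on $[1,2]^2\cup[2,3]^2$, which has uniform
marginals. For $B=[1,2]\times[2,3]$ we have $P_0(B)=0$, whereas
\[
\E\{P(B)\mid D_n\}\to\tfrac23\cdot\tfrac14=\tfrac16
\quad\text{almost surely}.
\]
This is the result of GHMR. A few further consequences may be noted.

(1) Almost surely the convergence in the theorem holds simultaneously
for all rectangles $[1,x]\times[1,y]$ with $x,y$ rational, and
convergence on these implies weak convergence. Hence the Bayes
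estimate converges weakly to $P_\infty$, and the posterior probability
of each weak neighbourhood of $P_\infty$ tends to one. The posterior
is thus inconsistent at every $P_0\ne\alpha$ covered by the theorem.

(2) GHMR remark that inconsistency persists when $P_0$ has the same
support as $\alpha$. To see this, replace Pruitt's $P_0$ by
$\frac12(P_0+\alpha)$. The set $B$ then has probability $1/8$, and its
estimate tends to $5/24$.

(3) The true law of $D_n$ has density $w$ with respect to its law
under $Q$. The conclusions therefore hold for every version of the
posterior.

\section{Ties under the posterior}

\noindent
GHMR appeal to the continuity of $P_0$ in order to treat
$T_1,\ldots,T_n$ as distinct within a posterior expectation. What the
data reveal, however, is only the event $N$. A vertical and a
horizontal line cross, and the posterior may place both underlying
pairs at the crossing.

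Such ties are in fact the rule. Under $Q$, given any partition
compatible with $N$, the entries of $D_n$ are independent uniforms. So
on $N$ the posterior law of $\pi$ is $Q(\pi\in\cdot\mid N)$. Suppose
that $n_1$ observations show only $X$ and $n_2$ show only $Y$. There
are $n_1n_2$ compatible partitions with exactly one pair, and by (b)
each is $1/M$ times as probable as the partition into singletons.
Consequently, almost surely under $P_0$,
\[
Q(T_1,\ldots,T_n\text{ are distinct}\mid D_n)\le\frac{M}{M+n_1n_2}\to0 .
\]
The calculation of GHMR is thus made on an event of vanishing
posterior probability, although its answer is correct. The proof in
Section 2 needs no information on how many pairs there are or how they
are matched.

\section{The discrete Beta process estimator}

\noindent
Now let $T=(X,Y)\sim P_0$ and $C\sim G$ be independent, with values in
$\{1,2,\ldots\}^2$. As in GHMR, assume that each quadrant
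$H_{s,t}=[s,\infty)\times[t,\infty)$ has positive $G$-probability. Put
$T^*=X\wedge Y$, and let $\epsilon$ be $0$, $1$ or $2$ according as
$X=Y$, $X>Y$ or $X<Y$.

GHMR reveal first $T^*$, one time step after another, then $\epsilon$,
and then the larger coordinate. By the chain rule each point mass of
$P$ becomes a finite product of factors $P(A\mid F)$ or
$1-P(A\mid F)$, with $A$ and $F$ as in the following table, where
$s>t$.
\[
\begin{array}{l|l|l}
A & F & H\\ \hline
T^*=t & T^*\ge t & H_{t,t}\\
T^*=t,\ \epsilon=j & T^*=t & H_{t,t}\\
X=s,\ Y=t & X\ge s,\ Y=t & H_{s,t}\\
X=t,\ Y=s & X=t,\ Y\ge s & H_{t,s}
\end{array}
\]
Define $\hat P_n$ by replacing each $P(A\mid F)$ with
\begin{equation}\label{ratio}
\frac{a+\#\{i\le n\colon T_i\in A,\ C_i\in H\}}
     {b+\#\{i\le n\colon T_i\in F,\ C_i\in H\}} .
\end{equation}
Here the constants $0\le a\le b$ come from the Beta or Dirichlet prior
for that factor. The noninformative choice is $a=b=0$, with $0/0=0$.

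These are the observable counts used by GHMR, with one proviso. When a
censored and an uncensored coordinate are recorded at the same time,
we rank the censored one as the larger. GHMR exclude tied records when
setting up their counts, and in that case there is no difference.

\begin{prop}
Almost surely, $\hat P_n\{(x,y)\}\to P_0\{(x,y)\}$ for all $(x,y)$.
\end{prop}

\hop
Proof:
If $P_0(F)>0$, the strong law shows that (\ref{ratio}) tends to
\[
\frac{P_0(A)G(H)}{P_0(F)G(H)}=P_0(A\mid F).
\]
If a product involves an $F$ with $P_0(F)=0$, take the first such $F$.
The product of the earlier estimated factors tends to $P_0(F)=0$, and
the remaining ones lie in $[0,1]$. The estimate then tends to zero,
which is the true mass. \qed

\smallskip
The proviso is needed. Let $T=(2,1)$ always, and let $C$ equal $(1,1)$
with probability $1/2$ and lie in $H_{2,2}$ otherwise. Counting tied
records as $\epsilon=0$ would give the point $(1,1)$ limiting mass
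$1/2$. We make no claim about this estimator in continuous time.

\bigskip
\centerline{\bf References}
\medskip
\def\entry#1{{\noindent\hangafter=1\hangindent=20pt #1\par\smallskip}}

\entry{[1] Blackwell, D.~and MacQueen, J.B. (1973).
Ferguson distributions via P\'olya urn schemes.
{\sl Annals of Statistics} {\bf 1}, 353--355.}

\entry{[2] Ertefaie, A., Li, Y.~and van der Laan, M.J. (2026).
Nonparametric estimation of the bivariate survival function under
right censoring. arXiv:2612.23427.}

\entry{[3] Ferguson, T.S. (1973).
A Bayesian analysis of some nonparametric problems.
{\sl Annals of Statistics} {\bf 1}, 209--230.}

\entry{[4] Ferguson, T.S., Phadia, E.G.~and Tiwari, R.C. (1992).
Bayesian nonparametric inference. In {\sl Current Issues in
Statistical Inference: Essays in Honor of D.~Basu}, 127--150.
Institute of Mathematical Statistics, Hayward.}

\entry{[5] Ghosh, J.K., Hjort, N.L., Messan, C.~and
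Ramamoorthi, R.V. (2006). Bayesian bivariate survival estimation.
{\sl Journal of Statistical Planning and Inference} {\bf 136},
2297--2308. Also arXiv:2604.11819.}

\entry{[6] Kleijn, B.J.K. (2016).
On the frequentist validity of Bayesian limits. arXiv:1611.08444.}

\entry{[7] Linero, A.R. (2026).
A simple example of Bayesian nonparametric inconsistency.
arXiv:2607.28958.}

\entry{[8] Pruitt, R.C. (1988).
An inconsistent Bayes estimate in bivariate survival curve analysis.
Preprint 529, University of Minnesota.}

\end{document}
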